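\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{cty}{Assumption (CTY)}
\newtheorem*{crc}{Assumption (CRC)}
\newtheorem*{inj}{Assumption (INJ)}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Leb}{\mathcal{L}^d}
\DeclareMathOperator{\supp}{supp}

\title{An Elementary Proof of Well-Posedness\\ for Unfolding with a Wasserstein Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Craig, Faktor, and Nachman recently gave sharp conditions under which the unfolding problem with a $p$-Wasserstein loss has a solution, and under which it has at most one. Their uniqueness proof quotes the strict convexity of $W_p^p$, which rests on the Brenier--Gangbo--McCann theorem on optimal maps. We prove both theorems from Prokhorov's theorem and basic measure theory, quoting nothing from optimal transport. The main step is a two-paragraph proof that optimal plans do not split mass. It uses no potentials, derivatives, density points, or measurable selections. It only applies the definition of convexity twice. The same step gives uniqueness for transport map noise when $p=1$ in every dimension, a case those authors left open.
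\end{abstract}

\section{Introduction}

In \emph{data unfolding}, one observes a distribution $\nu$ that has been distorted by a measuring device and tries to recover the distribution $\sigma$ that entered the device. The device is described by a Markov kernel $\rho$: an input $x\in\X$ produces a reading in $\Y=\R^d$ with law $\rho_x$. An input distribution $\sigma$ therefore produces readings with law $\nu_\sigma$, where
\begin{equation}\label{noise}
\int_\Y f\,d\nu_\sigma=\int_\X\Big(\int_\Y f\,d\rho_x\Big)\,d\sigma(x),\qquad f\in C_b(\Y).
\end{equation}
Motivated by particle physics, Craig, Faktor, and Nachman \cite{CFN} compare $\nu_\sigma$ with $\nu$ in the $p$-Wasserstein distance, which leads to the problem
\begin{equation}\label{problem}
m:=\inf_{\sigma\in\Prob(\X)}W_p^p(\nu_\sigma,\nu).
\end{equation}
Their main result is the well-posedness of \eqref{problem}, stated as an existence theorem and a uniqueness theorem.

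This paper gives a short proof of both from first principles. The simplification lies in uniqueness, which is the deeper half. Its proof in \cite{CFN} takes only a few lines because the difficulty is contained in a cited result. We replace that result, and the theory behind it, by Propositions \ref{prop:exchange} and \ref{prop:split}. For existence we keep the direct method and the moment bound of \cite{CFN}. The gain there is modest: one compactness argument also replaces the cited lower semicontinuity of $W_p$ and supplies the optimal plans needed later.

\subsection{Relation to Previous Work}

Uniqueness is deduced in \cite{CFN} from the strict convexity of $\mu\mapsto W_p^p(\mu,\nu)$ along linear interpolations \cite[Proposition 7.19]{Sa}. Strict convexity is obtained by averaging two optimal plans and invoking the fact that an optimal plan with absolutely continuous first marginal does not split mass. We keep the averaging step. The fact itself is the theorem of Brenier \cite{Br} for $p=2$ and of Gangbo and McCann \cite{GMc} for $p>1$. Its usual proof constructs a Kantorovich potential, differentiates it almost everywhere, and inverts the gradient of the cost. Unbounded supports, which \eqref{problem} allows, call for further local estimates or for approximate differentials \cite[Theorem 6.2.4]{AGS}.

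A second group of proofs starts, as ours does, from the two-point inequality \eqref{monotone} below. The closest to ours, and the simplest we know that covers all $p>1$, is that of Champion and De Pascale \cite{CD}. It approaches a typical point by other points of the plan from a prescribed direction, and then compares the first-order behavior of the cost by means of a twist condition. Ghoussoub and Moameni \cite{GhM} argue through a Hamiltonian representation of $c$-monotone sets. Guti\'errez and Montanari \cite{GuM} treat $p\ge2$ using Hessian estimates and density points.

A third route is due to Cavalletti and Huesmann \cite{CH}; see also Gigli \cite{Gi}. Like ours, it does not differentiate the cost, and it ends by counting the volume of disjoint sets. It requires Kantorovich potentials, a volume estimate proved by approximation with discrete targets, and a measurable selection theorem. The methods of \cite{CD,GhM,CH} reach costs or spaces that ours does not.

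Two devices in our proof are classical. One is to cover the points where a monotone operator is multivalued by countably many sets, indexed by a direction and a threshold, each of which is thin in its direction. This belongs to the case $p=2$; see Zaj\'i\v{c}ek \cite{Za}, and Cuesta and Matr\'an \cite{CM} for a related argument for optimal couplings. The other is Vitali's argument by disjoint translates.

The ingredient that we believe to be new is to put the threshold on a \emph{finite} increment $c(y+q,z)-c(y,z)$ of the cost, where $q$ is close to half the difference of two competing destinations. Strict midpoint convexity separates the two destinations. Convexity then carries the separation, with no error term, to every shorter step $tq$. No limit is taken and no neighborhoods need to be chosen, so all exponents $p>1$ and unbounded supports are handled together.

\subsection{Main Results}

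We use the setting of \cite{CFN}. The space $\X$ is a nonempty complete separable metric space, $p\geq1$, and $\nu\in\Prob(\Y)$ has finite moment $M_p(\nu):=\int|y|^p\,d\nu$. We write $\Pi(\nu,\mu)$ for the set of \emph{plans}, that is, Borel probability measures on $\Y\times\Y$, with first marginal $\nu$ and second marginal $\mu$. We set
\[
c(y,z):=|y-z|^p,\qquad W_p^p(\mu,\nu):=\inf_{\Gamma\in\Pi(\nu,\mu)}\int c\,d\Gamma\in[0,\infty].
\]
A plan attaining this infimum is \emph{optimal}. A \emph{minimizer} of \eqref{problem} is any $\sigma$ with $W_p^p(\nu_\sigma,\nu)=m$, and the problem is \emph{feasible} if $m<\infty$. The following hypotheses are those of \cite{CFN}.

\begin{cty}
For each $f\in C_b(\Y)$, the function $x\mapsto\int f\,d\rho_x$ is continuous.
\end{cty}

\begin{crc}
For each $R<\infty$, the set $\{x\in\X:M_p(\rho_x)\le R\}$ is totally bounded.
\end{crc}

\begin{inj}
Two minimizers $\sigma_0,\sigma_1$ of \eqref{problem} with $\nu_{\sigma_0}=\nu_{\sigma_1}$ are equal.
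\end{inj}

The two statements that we reprove are \cite[Theorems 1.1 and 1.2]{CFN}.

\begin{theorem}\label{thm:existence}
Under {\rm(CTY)} and {\rm(CRC)}, problem \eqref{problem} has a minimizer.
\end{theorem}

\begin{theorem}\label{thm:uniqueness}
Let $p>1$ and $\nu\ll\Leb$. If {\rm(INJ)} holds and \eqref{problem} is feasible, then there is at most one minimizer. Conversely, if there is at most one minimizer, then {\rm(INJ)} holds and, unless $\X$ is a single point, \eqref{problem} is feasible.
\end{theorem}

\begin{remark}
The one-point exception is not recorded in \cite{CFN}, but it is needed. If $\X=\{x\}$ and $M_p(\rho_x)=\infty$, the problem is infeasible and $\delta_x$ is its only minimizer.
\end{remark}

A footnote in \cite{CFN} notes that, by \cite{GMc}, the condition $\nu\ll\Leb$ can be weakened to $\nu$ vanishing on sets of Hausdorff dimension $d-1$. Our proof gives this as well; see Remark \ref{rem:graphs}.

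For \emph{transport map noise}, where $\rho_x=\delta_{\phi(x)}$ and so $\nu_\sigma=\phi\#\sigma$, the argument also reaches $p=1$.

\begin{corollary}\label{cor:map}
Let $p=1$ and $\rho_x=\delta_{\phi(x)}$, with $\phi:\X\to\Y$ Borel and injective. Suppose that $\nu\ll\Leb$, or that $d=1$ and $\nu$ has no atoms. Then \eqref{problem} is feasible and has at most one minimizer.
\end{corollary}

The case $d=1$ is \cite[Proposition 2.8]{CFN}, which is proved there by a case analysis of distribution functions. The case $d>1$ is left open there.

\subsection{Future work}

Our argument is qualitative. It would be useful to have a version of Proposition \ref{prop:split} for nearly optimal plans, since this could give a rate in the stability question raised in \cite{CFN}.

\subsection{Outline}

Theorem \ref{thm:existence} is proved in \S\ref{sec:existence} and Theorem \ref{thm:uniqueness} in \S\ref{sec:uniqueness}. The remark and corollary that close \S\ref{sec:uniqueness} are not needed for either theorem.

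\section{Well-posedness of the Unfolding Problem}

\subsection{Existence of minimizers}\label{sec:existence}

We minimize over the measure $\sigma$ and the plan $\Gamma$ at the same time. The one tool is Prokhorov's theorem: a tight sequence of Borel probability measures on a Polish space has a subsequence that converges narrowly to a probability measure \cite[Theorem 5.1.3]{AGS}.

\begin{proposition}\label{prop:joint}
Suppose that {\rm(CTY)} and {\rm(CRC)} hold and $m<\infty$. Then there are $\sigma\in\Prob(\X)$ and $\Gamma\in\Pi(\nu,\nu_\sigma)$ with $\int c\,d\Gamma=m$.
\end{proposition}

\begin{proof}
Choose $\sigma_n$ and $\Gamma_n\in\Pi(\nu,\nu_{\sigma_n})$ with $\int c\,d\Gamma_n\le m+1/n$. Then $\int|y|^p\,d\Gamma_n=M_p(\nu)$ and
\[
\int M_p(\rho_x)\,d\sigma_n(x)=\int|z|^p\,d\Gamma_n(y,z)\le2^{p-1}\big(M_p(\nu)+m+1\big).
\]
By (CTY), the function $M_p(\rho_x)=\sup_k\int\min(|z|^p,k)\,d\rho_x(z)$ is lower semicontinuous in $x$. Its sublevel sets are thus closed, and hence compact by (CRC). Markov's inequality now shows that $(\sigma_n)$ and $(\Gamma_n)$ are tight, so along a subsequence $\sigma_n\to\sigma$ and $\Gamma_n\to\Gamma$ narrowly.

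For $f\in C_b(\Y)$, the identities
\[
\int f(y)\,d\Gamma_n=\int f\,d\nu,\qquad \int f(z)\,d\Gamma_n=\int\Big(\int f\,d\rho_x\Big)\,d\sigma_n(x)
\]
pass to the limit, the second by (CTY). Hence $\Gamma\in\Pi(\nu,\nu_\sigma)$, and in particular $\int c\,d\Gamma\ge m$. Also $\int\min(c,k)\,d\Gamma=\lim_n\int\min(c,k)\,d\Gamma_n\le m$ for every $k$, so $\int c\,d\Gamma=m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:existence}]
If $m<\infty$, take $\sigma$ from Proposition \ref{prop:joint}. If $m=\infty$, every $\sigma$ attains the infimum.
\end{proof}

\begin{remark}\label{rem:plans}
Both hypotheses hold automatically when $\X$ is a single point. Proposition \ref{prop:joint} therefore includes the fact that $\Pi(\nu,\mu)$ contains an optimal plan whenever $W_p(\mu,\nu)<\infty$.
\end{remark}

\subsection{Uniqueness of minimizers}\label{sec:uniqueness}

A set $S\subseteq\Y\times\Y$ is \emph{$c$-monotone} if
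\begin{equation}\label{monotone}
c(y,z)+c(y',z')\le c(y',z)+c(y,z')\qquad\text{for all }(y,z),(y',z')\in S.
\end{equation}
The first proposition is the two-point case of the classical cyclical monotonicity of optimal plans \cite{GMc}. We include a form of the usual exchange argument.

\begin{proposition}\label{prop:exchange}
The support of an optimal plan $\Gamma$ of finite cost is $c$-monotone.
\end{proposition}

\begin{proof}
Draw $(Y,Z)$ and $(Y',Z')$ independently from $\Gamma$, and exchange $Z$ with $Z'$ whenever this strictly lowers $c(Y,Z)+c(Y',Z')$. The average of the laws of the two resulting pairs has the same marginals as $\Gamma$, because an exchange leaves $f(Z)+f(Z')$ unchanged for every $f$. If exchanges had positive probability, this plan would cost less than $\Gamma$. So the open set of pairs $((y,z),(y',z'))$ violating the inequality in \eqref{monotone} is $\Gamma\otimes\Gamma$-null, and it cannot meet $\supp\Gamma\times\supp\Gamma$.
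\end{proof}

The second proposition is the main step. Given $S$, call $z$ a \emph{partner} of $y$ if $(y,z)\in S$.

\begin{proposition}\label{prop:split}
Let $p>1$, and let $S\subseteq\Y\times\Y$ be closed and $c$-monotone.
\begin{enumerate}
\item[\rm(i)] Lebesgue almost every $y$ has at most one partner.
\item[\rm(ii)] Two plans that are concentrated on $S$ and have the same absolutely continuous first marginal have the same second marginal.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $q\in\Q^d$ and $r\in\Q$, let $E_{q,r}$ be the set of $y$ that have partners $z,z'$ with
\begin{equation}\label{threshold}
c(y+q,z)<c(y,z)+r\qquad\text{and}\qquad c(y-q,z')<c(y,z')-r.
\end{equation}
This set is $\sigma$-compact, being the projection of the intersection of a closed and an open subset of $\Y^3$. As there are countably many such sets, the following two claims prove (i).

\smallskip
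\emph{Every $y$ with two partners $z\ne z'$ lies in some $E_{q,r}$.} For $q=(z-z')/2$, both $y+q-z$ and $y-q-z'$ equal the midpoint of $y-z$ and $y-z'$. Strict convexity of $|\cdot|^p$ therefore gives
\[
c(y+q,z)-c(y,z)<c(y,z')-c(y-q,z').
\]
By continuity this remains true for a nearby rational $q$. Any rational $r$ strictly between the two sides then satisfies \eqref{threshold}.

\smallskip
\emph{Every $E_{q,r}$ is null.} Suppose that $y$ and $y'=y+tq$ both lie in $E_{q,r}$, where $0<t\le1$. Let $z$ be a partner of $y$ satisfying the first inequality of \eqref{threshold} at $y$, and let $z'$ be a partner of $y'$ satisfying the second at $y'$. By convexity,
\begin{align*}
c(y',z)&\le(1-t)\,c(y,z)+t\,c(y+q,z)<c(y,z)+tr,\\
c(y,z')&\le(1-t)\,c(y',z')+t\,c(y'-q,z')<c(y',z')-tr.
\end{align*}
Adding these contradicts \eqref{monotone}. Hence, for any ball $B$, the translates $(E_{q,r}\cap B)+q/n$, $n\ge1$, are pairwise disjoint. They have equal measure and lie in a bounded set, so that measure is zero.

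\smallskip
(ii) For closed $F\subseteq\Y$, let $A_F$ be the $\sigma$-compact set of points with a partner in $F$. If $\Gamma$ is either of the two plans, then by (i), for $\Gamma$-almost every $(y,z)$ the point $z$ is the only partner of $y$. Thus $\Gamma(\Y\times F)=\Gamma(A_F\times\Y)$. The right side is the same for both plans, and closed sets determine a Borel probability measure.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniqueness}]
Assume (INJ) and $m<\infty$, and let $\sigma_0,\sigma_1$ be minimizers. By Remark \ref{rem:plans} there are plans $\Gamma_i\in\Pi(\nu,\nu_{\sigma_i})$ of cost $m$. Their average $\Gamma$ lies in $\Pi(\nu,\nu_{(\sigma_0+\sigma_1)/2})$ and has cost $m$, so it is optimal by the definition of $m$. Both $\Gamma_i$ are concentrated on $\supp\Gamma$, which is $c$-monotone by Proposition \ref{prop:exchange}. Proposition \ref{prop:split}(ii) gives $\nu_{\sigma_0}=\nu_{\sigma_1}$, and (INJ) gives $\sigma_0=\sigma_1$.

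Conversely, suppose there is at most one minimizer. Then (INJ) holds trivially. If $m=\infty$, every $\delta_x$ is a minimizer, so $\X$ is a single point.
\end{proof}

Both theorems are now proved. We end with the two extensions announced in the introduction.

\begin{remark}[Singular measured data]\label{rem:graphs}
In Proposition \ref{prop:split}(ii), and hence in Theorem \ref{thm:uniqueness}, it is enough that the first marginal vanish on every graph of a Lipschitz function over a hyperplane. Such graphs have Hausdorff dimension $d-1$, and for $d=1$ they are points.

It suffices to cover the points with two partners by countably many such graphs. Let $Q$ be a closed ball with rational center $q_0\neq0$ and rational radius $\delta>0$, and define $E_{Q,r}$ by requiring \eqref{threshold} for all $q\in Q$. These sets still cover the points with two partners, because \eqref{threshold} is an open condition in $q$ and fails at $q=0$. The convexity argument above shows that no two points of $E_{Q,r}$ differ by $tq$ with $0<t\le1$ and $q\in Q$.

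Split $E_{Q,r}$ into countably many pieces of diameter at most $|q_0|$. The difference of two points in one piece, taken in a suitable order, is $tq_0+w$ with $0\le t\le1$ and $w\perp q_0$. Then $t\le|w|/\delta$, since otherwise this difference would be $tq$ with $t>0$ and $q=q_0+w/t\in Q$. So each piece is the graph of a Lipschitz function on a subset of $q_0^\perp$, and such a function has a Lipschitz extension to all of $q_0^\perp$.
\end{remark}

For transport map noise, minimizers are described by nearest points in the range of $\phi$, an observation of Li, Oprea, Wang, and Yang \cite{LOWY}. Nearest points are unique almost everywhere by a theorem of Erd\H{o}s \cite{Er}, which we recover here from Proposition \ref{prop:split}.

\begin{proof}[Proof of Corollary \ref{cor:map}]
Let $K$ be the closure of $\phi(\X)$ and $D(y):=\operatorname{dist}(y,K)$. Choose $x_1,x_2,\ldots\in\X$ whose images are dense in $K$. Given $\varepsilon>0$, let $T(y)$ be the first $x_k$ with $|y-\phi(x_k)|<D(y)+\varepsilon$. The map $T$ is Borel, and $(\mathrm{id},\phi\circ T)\#\nu$ belongs to $\Pi(\nu,\nu_{T\#\nu})$. Letting $\varepsilon\to0$ gives $m\le\int D\,d\nu$, which is finite because $M_1(\nu)<\infty$.

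Let $\sigma$ be a minimizer and $\Gamma\in\Pi(\nu,\phi\#\sigma)$ an optimal plan. It is concentrated on $\Y\times K$, where $|y-z|\ge D(y)$, and its cost is at most $\int D\,d\nu$. Hence it is concentrated on the closed set
\[
S:=\{(y,z)\in\Y\times K:\ |y-z|=D(y)\},
\]
which does not depend on $\sigma$. For $(y,z),(y',z')\in S$ we have $|y-z|\le|y-z'|$ and $|y'-z'|\le|y'-z|$, so $S$ satisfies \eqref{monotone} for the quadratic cost. Proposition \ref{prop:split}(ii) involves no moment condition, so we may apply it with exponent $2$, using Remark \ref{rem:graphs} in the atomless case. It shows that $\phi\#\sigma$ is the same for all minimizers.

Finally, an injective Borel map between Polish spaces sends Borel sets to Borel sets, by the Lusin--Souslin theorem \cite[Theorem 15.1]{Ke}. Thus $\sigma(A)=(\phi\#\sigma)(\phi(A))$ for every Borel set $A\subseteq\X$, and this determines $\sigma$.
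\end{proof}

\end{document}
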